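# Distortion-Based Secrecy with Side Information: A Larger Inner Bound, a Converse, and Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite memoryless source is compressed for a public noiseless link. A legitimate receiver and an eavesdropper each hold side information, and each is judged by expected distortion. The achievable region of Song, Cuff and Poor is shown to remain valid when the source letter is replaced by any tuple of dependent letters with the correct average marginal. The new bound is strictly larger, and on one source pairs of letters attain an optimum that no finite-letter extension of the earlier bound reaches. The closed union over all tuple lengths is the exact region. That region is uncomputable: with the alphabets part of the input, no algorithm approximates the largest gap between the two distortions to a prescribed accuracy. A single-letter outer bound is also derived. It is tight for lossless compression with erased side information at the receiver and logarithmic loss at the eavesdropper, provided some input distribution favors the receiver.

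## I. Introduction

Source coding with side information at a receiver and at an eavesdropper is well understood under equivocation [2], [3]. Measuring secrecy by the eavesdropper's distortion changes the problem, since a key of negligible rate can then hide a great deal [4]. Song, Cuff and Poor [1] gave a two-layer achievable region for the distortion version. They proved it optimal when the receiver's side information is strictly less noisy or, for lossless compression, strictly more capable. Their outer bound ignores what the message tells the eavesdropper, and they left the general case open.

Is the two-layer region optimal? We show that it is not. The encoder can publicly sort the source letters into groups whose members are dependent. The side information of one letter then serves as an uncoded channel for another, and this channel may help the receiver far more than the eavesdropper. On one family of sources this gives nearly perfect secrecy where [1] gives none. We also show that the exact region is uncomputable, even when the eavesdropper's side information is less noisy. Finally, we give an outer bound that accounts for the message and settles new special cases.

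Making a wiretap channel out of correlated observations goes back to Maurer [5]. Uncoded transmission is known to help over noisy wiretap channels [6], and secret permutations are used in [7], whereas ours is public. The converse uses an auxiliary receiver in the spirit of [8].

The uncomputability proof starts from the undecidability of subgroup tests [9], [10]. The closest earlier work is Xiao's proof that quantum capacity is uncomputable [11]; see also [12] for classical networks. Our encoding of a test (Lemma 2) essentially coincides with the one in [11], which also uses random labels, tables compared across edges, four-point representatives with fixed moments, and fourth-order effects. The new step is Lemma 3, which realizes prescribed pair interactions as a difference of two classical Bayes risks.

## II. Preliminaries

### A. Notation

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. A Markov chain is written $U-V-X$, and $X^{n\setminus i}$ is $X^n$ with $X_i$ removed. For a pmf $q$ and a function $f$, write $qf=\sum_xq(x)f(x)$.

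For a distortion measure $d_b$, put
$$\mathsf D_b(X|A)=\min_\phi\mathbb E\,d_b(X,\phi(A)),\qquad \mathsf D_b(X^k|A)=\frac1k\sum_{i=1}^k\mathsf D_b(X_i|A).$$
Define $\mathsf D_w$ from $d_w$ in the same way. Both measures take values in $[0,d_{\max}]$.

The one exception is *logarithmic loss*, for which $\mathsf D_w(X|A)=H(X|A)$. Achievability results extend to it, because finite sets of predictions approximate the entropy uniformly.

### B. Less Noisy Channels

A channel $P_{W|X}$ is *less noisy* than $P_{B|X}$ if $I(V;B)\le I(V;W)$ for every input law and every $V-X-(B,W)$. We use three known facts.

- **(F1)** This holds if and only if $I(X;W)-I(X;B)$ is concave in the input law [13].
- **(F2)** It implies $I(V;B^k|U)\le I(V;W^k|U)$ whenever $(U,V)-X^k-(B^k,W^k)$ and the channels are memoryless. This follows from the Csiszár sum identity [14].
- **(F3)** The erasure channel that reveals its input with probability $\theta$ is less noisy than a given channel if $\theta$ is the largest total variation distance between two rows of that channel [15]. For a binary symmetric channel with crossover probability $\beta$, the value $\theta=(1-2\beta)^2$ suffices [16].

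### C. Subgroup Tests

A *subgroup test* consists of a finite set $\mathcal A$ of generators, a finite set $K$ of reduced words in the free group on $\mathcal A$, and a rational function $t:2^K\to[0,1]$. A permutation of $[n]$ for each generator defines a right action $i\mapsto i\cdot w$. Let
$$\mathrm{val}=\sup\ \frac1n\sum_{i=1}^n t(\{w\in K:i\cdot w=i\}),$$
where the supremum is over all $n$ and all such actions.

**Proposition 1** ([9, Theorems 7.3, 7.4], [10, Theorem 2.31]). *No algorithm, given a subgroup test and a rational $\delta>0$, returns $\mathrm{val}$ to within $\delta$.*

## III. Problem Setup and Main Results

### A. Problem Setup

Let $(X^n,B^n,W^n)$ be i.i.d. with law $P_{XBW}$. A possibly random encoder maps $X^n$ to a message $M$ with at most $2^{nR}$ values. The triple $(R,D_b,D_w)$ is achievable if some sequence of encoders satisfies
$$\limsup_n\mathsf D_b(X^n|M,B^n)\le D_b,\qquad \liminf_n\mathsf D_w(X^n|M,W^n)\ge D_w.$$
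Let $\mathcal R$ be the closure of the set of achievable triples, and let
$$\Gamma=\max\{D_w-D_b:(R,D_b,D_w)\in\mathcal R\}.$$
In the *lossless region* of pairs $(R,D_w)$, also taken closed, the receiver must instead recover $X^n$ with vanishing error probability. *Perfect secrecy* means $D_w=\mathsf D_w(X|W)$.

**Proposition 2** ([1, Theorem 1, Corollary 2]). *If $U-V-X-(B,W)$ and $I(V;B|U)>I(V;W|U)$, then*
$$\big(I(V;X|B),\ \mathsf D_b(X|V,B),\ \mathsf D_w(X|U,W)\big)\in\mathcal R.$$
*If moreover $V=X$, then $(H(X|B),\mathsf D_w(X|U,W))$ lies in the lossless region.*

### B. Main Achievability Result

Let $Q_{UVX^k}$ be any pmf satisfying $U-V-X^k$ and
$$\frac1k\sum_{i=1}^kQ_{X_i}=P_X.\tag{1}$$
Generate $(B^k,W^k)$ from $X^k$ through the memoryless channel $P_{BW|X}$. Let $\mathcal C_k$ be the set of triples such that, for some such $Q$,
$$R\ge H_P(X|B)-\tfrac1kH_Q(X^k|V,B^k),\tag{2}$$
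$$D_b\ge\mathsf D_b(X^k|V,B^k),\qquad D_w\le\mathsf D_w(X^k|U,W^k),\tag{3}$$
$$I_Q(V;B^k|U)>I_Q(V;W^k|U)\quad\text{or}\quad U=V.\tag{4}$$

**Theorem 1.** *For every $k$, $\mathcal C_k\subseteq\mathcal R$. Moreover, $\mathcal R$ is the closure of $\bigcup_k\mathcal C_k$.*

The proof is in Section IV.

Let $\mathcal S_k\subseteq\mathcal C_k$ be the part obtained with $Q_{X^k}=P_X^k$. Then $\mathcal S_1=\mathcal C_1$ is the region of [1] together with the case $U=V$, and $\mathcal S_k$ is its ordinary $k$-letter extension. The content of Theorem 1 is that independence can be relaxed to (1). The next theorem, proved in Section VI, shows what is gained.

**Theorem 2.**

*(a) For each $q\ge3$ there is a source with $d_b=d_w$ and $\mathsf D_w(X|W)>0$ for which $D_w\le D_b$ throughout $\mathcal S_1$, while*
$$\Big(\tfrac12\log q,\ 0,\ \tfrac{q-2}{q-1}\,\mathsf D_w(X|W)\Big)\in\mathcal C_2.$$

*(b) There is a source for which $\Gamma=1/16$ is attained in $\mathcal C_2$, while $D_w-D_b\le(1-2^{1-k})/16$ on $\mathcal S_k$ for every $k$.*

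*(c) There is a source whose lossless region is $\{R\ge H(X|B),\ D_w\le\mathsf D_w(X|W)\}$, while the lossless bound of Proposition 2 stays bounded away from perfect secrecy.*

### C. Less Noisy Side Information at the Eavesdropper

**Theorem 3.** *No algorithm, given rational $P_{XBW},d_b,d_w$ on arbitrary finite alphabets and a rational $\delta>0$, returns $\Gamma$ to within $\delta$. This remains true when $W$ is promised to be less noisy than $B$. In particular, for every $k$ there is a source for which $\mathcal R$ is larger than the closed convex hull of $\mathcal C_1\cup\dots\cup\mathcal C_k$.*

The proof is in Section V. The theorem rules out every general single-letter formula that can be evaluated to a prescribed accuracy.

### D. A Converse

**Theorem 4.** *If $(R,D_b,D_w)\in\mathcal R$, then there are $U,\tilde U,V$, each with at most $|\mathcal X|+2$ values, such that $(U,\tilde U,V)-X-(B,W)$ and*
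$$R\ge I(V;X|B),\qquad D_b\ge\mathsf D_b(X|V,B),\qquad D_w\le\mathsf D_w(X|U,W),$$
$$\max\{I(X;W|U),\,I(X;W|\tilde U)\}\le I(X;B|\tilde U)+I(X;W|V,B).\tag{5}$$
*In the lossless case the same holds with $V=X$ and no constraint on $D_b$.*

Dropping (5) leaves the outer bound of [1, Theorem 2].

*Proof.* Fix a code. Put $U_i=(M,W^{n\setminus i})$ and $V_i=(M,B^{n\setminus i})$. Let $U$ and $V$ be these variables at a uniformly random index, with the index appended. The distortion bounds hold by definition, and
$$nR\ge nH(X|B)-H(X^n|M,B^n)\ge nI(V;X|B).$$
Put $c=I(X;W|V,B)$. Subadditivity of entropy gives $I(X^n;W^n|M,B^n)\le nc$, so
$$I(X^n;W^n|M)\le I(X^n;B^n|M)+nc.\tag{6}$$
In the lossless case, Fano's inequality gives $R\ge H(X|B)-o(1)$ and gives (6) with $c=o(1)$.

Fix $\tau\in[0,1]$. Obtain $\tilde W^n$ by erasing each $W_i$ independently with probability $1-\tau$. The chain rule gives
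$$\begin{aligned}I(X^n;W^n|M)-I(X^n;\tilde W^n|M)&\ge\sum_i\big[H(W_i|U_i,\tilde W_i)-H(W_i|X_i,\tilde W_i)\big]\\&=n(1-\tau)I(X;W|U).\end{aligned}$$
With $\tilde U_i=(M,B^{i-1},\tilde W_{i+1}^n)$, the Csiszár sum identity gives
$$I(X^n;B^n|M)-I(X^n;\tilde W^n|M)=\sum_i\big[I(X_i;B_i|\tilde U_i)-\tau I(X_i;W_i|\tilde U_i)\big].$$
Combining these with (6),
$$\min_{\tau}\max_{\tilde U}\big[I(X;B|\tilde U)+c-\tau I(X;W|\tilde U)-(1-\tau)I(X;W|U)\big]\ge0.$$
The pairs $(I(X;B|\tilde U),I(X;W|\tilde U))$ form a compact convex set. By the minimax theorem, one $\tilde U$ serves both $\tau=0$ and $\tau=1$, which is (5). The support lemma [14] bounds the three alphabets, and compactness lets $n\to\infty$. ∎

**Corollary 1.** *If $W$ is less noisy than $B$ and $d_w$ is logarithmic loss, then $\mathcal R$ consists of the triples with $R\ge I(V;X|B)$, $D_b\ge\mathsf D_b(X|V,B)$ and $D_w\le H(X|V,W)$ for some $V-X-(B,W)$.*

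*Proof.* Achievability is Theorem 1 with $k=1$ and $U=V$. For the converse, use the $V_i$ above. By (F2), $H(X_i|M,W^n)\le H(X_i|V_i,W_i)$. ∎

### E. Lossless Compression

**Corollary 2.** *Let $B$ be $X$ erased with probability $\alpha$, and let $d_w$ be logarithmic loss. Suppose some input law on the support of $P_X$ has $I(X;B)>I(X;W)$. Then the lossless region is given by $R\ge\alpha H(X)$ and*
$$D_w\le\max\{H(X|U,W):\ U-X-W,\ \ I(X;W|U)\le(1-\alpha)H(X|U)\}.$$

*Proof.* Here $I(X;B|U)=(1-\alpha)H(X|U)$. Let $U_0$ induce the favorable input law with a small probability and reveal $X$ otherwise. It satisfies the constraint strictly. Time-sharing any feasible $U$ with a small fraction of $U_0$ and applying Proposition 2 proves achievability.

For the converse, take $U$ and $\tilde U$ from Theorem 4. By (5), $\tilde U$ is feasible. If $U$ is feasible, we are done. Otherwise
$$(1-\alpha)H(X|U)<I(X;W|U)\le(1-\alpha)H(X|\tilde U),$$
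and therefore
$$H(X|U,W)\le\alpha H(X|U)\le\alpha H(X|\tilde U)\le H(X|\tilde U,W).\qquad∎$$

## IV. Proof of Achievability

A code of length $n$ yields a point of $\mathcal S_n$ by taking $U=V=M$. This proves that $\mathcal R$ lies in the closure of $\bigcup_k\mathcal C_k$. It remains to show $\mathcal C_k\subseteq\mathcal R$.

### A. A Single Layer

**Lemma 1.** *The first conclusion of Proposition 2 also holds when $U=V$.*

*Proof.* Use the Wyner–Ziv likelihood encoder of [17]. Draw i.i.d. codewords $V^n(m,m')$ at rates $R$ and $R'$, where $R+R'>I(V;X)$ and $R'<I(V;B)$, or $R'=0$ if $I(V;B)=0$. Only $m$ is sent.

By soft covering, the induced law approaches an ideal law in expected total variation. Under the ideal law, $(M,M')$ is uniform and the codeword drives the channel $P_{XBW|V}$. The receiver then decodes $M'$ with vanishing error probability.

The ideal risk of either party, when told $(M,M')$, is the average over all codebook entries $v$ of its risk given $V=v$. These averages converge in probability to $\mathsf D_b(X|V,B)$ and $\mathsf D_w(X|V,W)$. Some sequence of codebooks therefore has all the required properties. ∎

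### B. Regrouping

Fix $Q$ satisfying (1) and (4), and let $N=km$. We construct auxiliary variables for the i.i.d. block $X^N$.

Draw $m$ independent copies $(U_j,V_j,\tilde X_{(j)})$ from $Q$, where each $\tilde X_{(j)}$ is a $k$-tuple. Arrange the $N$ symbols into a sequence $\tilde X^N$ by an independent uniform permutation $\Pi$. The sequence $\tilde X^N$ is exchangeable. By (1), its type is within $O(N^{-1/2})$ of $P_X$ in expectation.

Independently draw the type of an i.i.d. $P_X$ sequence. Choose $X^N$ uniformly among the sequences of that type nearest to $\tilde X^N$ in Hamming distance. Then $X^N$ is exchangeable with a multinomial type, so it is exactly i.i.d. It differs from $\tilde X^N$ in $O(\sqrt N)$ positions on average.

Generate $(\tilde B^N,\tilde W^N)$ from $\tilde X^N$ through $P_{BW|X}$. Put $(B_i,W_i)=(\tilde B_i,\tilde W_i)$ where $X_i=\tilde X_i$, and draw $(B_i,W_i)$ afresh from $P_{BW|X}(\cdot|X_i)$ elsewhere. Let $\Xi$ list the changed positions with their old and new values. Then $H(\Xi)=o(N)$.

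Set $U'=(\Pi,U^m)$ and $V'=(\Pi,U^m,V^m)$. We have $U'-V'-X^N-(B^N,W^N)$, and the last three sequences have the true source law.

### C. Rate and Distortion at the Legitimate Receiver

Given $\Xi$, the sequences with and without tildes determine each other. Their entropies conditioned on $U'$ or $V'$ thus differ by at most $H(\Xi)$. Hence
$$I(V';X^N|B^N)=NH_P(X|B)-mH_Q(X^k|V,B^k)+o(N),$$
$$I(V';B^N|U')-I(V';W^N|U')=m\big[I_Q(V;B^k|U)-I_Q(V;W^k|U)\big]+o(N).$$
By (4), either the second expression is positive for large $m$, or $U'$ and $V'$ coincide.

Let the receiver apply the optimal estimator for $Q$ to each group. A changed position affects at most $k$ estimates, so
$$\mathsf D_b(X^N|V',B^N)\le\mathsf D_b(X^k|V,B^k)+o(1).$$

### D. Distortion at the Eavesdropper

Give the eavesdropper $(U',\tilde W^N,\Xi)$, which determines $W^N$. Given $(U',\tilde W^N)$, the groups $\tilde X_{(j)}$ are independent and have the posteriors prescribed by $Q$. Therefore
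$$\sum_{j=1}^mI(\tilde X_{(j)};\Xi\,|\,U',\tilde W^N)\le H(\Xi)=o(N).$$
By the Pinsker and Jensen inequalities, $\Xi$ moves these posteriors by $o(1)$ in total variation, on average over $j$. Replacing $\tilde X^N$ by $X^N$ costs another $o(1)$. Thus
$$\mathsf D_w(X^N|U',W^N)\ge\mathsf D_w(X^k|U,W^k)-o(1).$$

Apply Proposition 2 or Lemma 1 to the source whose letters are blocks of length $N$, with auxiliaries $U',V'$. Letting $m\to\infty$ proves Theorem 1. ∎

## V. Proof of Uncomputability

### A. Energies

An *energy* is specified by the following rational data:

- an alphabet $\mathcal X$ and a finite family $\mathcal F$ of *probes* $f:\mathcal X\to[-1,1]$;
- a function $u:\mathcal X\to\mathbb R$ and a constant $L\ge0$;
- for $f,g\in\mathcal F$, a continuous piecewise polynomial *potential* $\kappa_{fg}$ on $[-1,1]$ that is $O(|r|^5)$ at $r=0$.

For a law $\mu$ on $\mathcal X^n$, put $m_{if}=\mathbb Ef(X_i)$ and $r_{if,jg}=\operatorname{Cov}(f(X_i),g(X_j))$. Define
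$$n\,\mathcal E(\mu)=\sum_i\mathbb Eu(X_i)+\sum_{i,j}\sum_{f,g}\kappa_{fg}(r_{if,jg})-L\sum_{i,f}m_{if}^2,$$
where the terms with $i=j$ are included.

Call $\mu$ *$\Delta$-local* if every $m_{if}$ is zero and $\mu$ has a dependency graph with degrees below $\Delta$. This means that disjoint sets of letters with no edge between them are independent. Let $\mathcal E^*$ be the supremum of $\mathcal E(\mu)$ over all $n$ and $\mu$, and let $\mathcal E^*_\Delta$ be the supremum over $\Delta$-local laws.

Below, $\delta>0$ is rational. The letter $C$ denotes constants that can be computed from the data already fixed. They never depend on $n$ or $\mu$.

### B. From a Subgroup Test to an Energy

**Lemma 2.** *From a subgroup test and $\delta$, one can compute an energy, an integer $\Delta$ and a rational $E_0$ such that*
$$E_0+\mathrm{val}-\delta\le\mathcal E^*_\Delta\le\mathcal E^*\le E_0+\mathrm{val}+\delta.$$

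*Proof.* **Construction.** Let $\Omega$ be the set of suffixes of words in $K$, including the empty word $\varnothing$. For $a\in\mathcal A$, put $\Omega_a=\{w\in\Omega:aw\in\Omega\}$, with the product taken in the free group. Let $\ell=\sum_{w\in K}|w|$, and choose $N$ with $|K|/N\le\delta/2$.

A letter consists of labels $s:\Omega\to[N]$ and symbols $e_a^+,e_a^-\in[4]$ for each generator $a$. Set
$$u=t(\{w\in K:s(w)=s(\varnothing)\}).$$

Assign to each tuple $\mathbf s$ of at most $|\Omega|$ labels its own rational point $(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta<\pi/4$. Let $c(\mathbf s,e)$ run through $\pm\cos\vartheta,\pm\sin\vartheta$ as $e$ runs through $[4]$. Then $c$ is injective. For uniform $e$ it has mean $0$ and second moment $1/2$, whatever $\mathbf s$ is.

Let $\mathcal F_0$ consist of the probes
$$f_a^+=c\big((s(aw))_{w\in\Omega_a},e_a^+\big),\qquad f_a^-=c\big((s(w))_{w\in\Omega_a},e_a^-\big),\qquad h_y=1\{s(\varnothing)=y\}-\tfrac1N,$$
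for $a\in\mathcal A$ and $y\in[N]$. The family $\mathcal F$ also contains the probes $(f_a^\pm)^2-\frac12$.

The parameters $\eta<1/30$, $L_0$ and $L$ are chosen below. For $f\in\mathcal F_0$, let $\kappa_{ff}(r)=-L_0r^6$. Let $\kappa_{f_a^+f_a^-}$ equal $0$ for $r\le\frac12-\eta$, equal $\ell$ for $r\ge\frac12$, and be linear in between. All other potentials are zero. Put
$$E_0=\ell|\mathcal A|-L_0\sum_{f\in\mathcal F_0}v_f^6,$$
where $v_f=1/2$ for $f=f_a^\pm$ and $v_f=(N-1)/N^2$ for $f=h_y$.

**Lower bound.** Given an action on $[n]$, draw independent uniform labels $\lambda_i$ and set $s_i(w)=\lambda_{i\cdot w}$. For each edge $(i,a)$, draw one uniform symbol and use it both as $e_a^+$ at $i$ and as $e_a^-$ at $i\cdot a$. This law is $\Delta$-local with $\Delta=|\Omega|^2+2|\mathcal A|+1$.

Each $f\in\mathcal F_0$ has variance $v_f$ and is uncorrelated across letters. Also $r_{if_a^+,jf_a^-}=\frac12 1\{j=i\cdot a\}$. Accidental equalities of labels alter $u(X_i)$ with probability at most $|K|/N$. Taking the supremum over actions gives the first inequality.

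**Upper bound.** Fix any $\mu$ and put
$$Y=\sum_{i,f}m_{if}^2,\qquad Z=\sum_{f\in\mathcal F_0}\sum_{i\ne j}r_{if,jf}^6.$$
In this part, $C$ does not depend on $\eta$, $L_0$ or $L$.

Call $i$ *good* if $|m_{if}|\le\eta$ for all $f\in\mathcal F$, and $|r_{if,jf}|\le\eta$ for all $f\in\mathcal F_0$ and $j\ne i$. The number $n_b$ of remaining, *bad*, letters is at most $(Y+Z)/\eta^6$.

For $f\in\mathcal F_0$, the variance $r_{if,if}$ is within $C\sum_g|m_{ig}|$ of $v_f$. The potentials $\kappa_{ff}$ therefore contribute at most
$$-nL_0\sum_fv_f^6+CL_0\sqrt{nY}-L_0Z.$$

Call $(i,j)$ an *$a$-link* if $r_{if_a^+,jf_a^-}>\frac12-\eta$. Let $\xi_{if}=f(X_i)-m_{if}\in L^2(\mu)$. For $f\in\mathcal F_0$ and $I\subseteq[n]$,
$$\Big\|\sum_{i\in I}\xi_{if}^{\otimes6}\Big\|^2\le|I|+Z.$$
Since $r_{if,jg}^6=\langle\xi_{if}^{\otimes6},\xi_{jg}^{\otimes6}\rangle$, the Cauchy–Schwarz inequality shows that at most $C\sqrt{(n_b+Z)(n+Z)}$ links have a bad endpoint.

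A *good link*, meaning one with two good endpoints, satisfies
$$\mathbb E\big(f_a^+(X_i)-f_a^-(X_j)\big)^2\le6\eta.\tag{7}$$
For distinct good $j,j'$ and $f=f_a^\pm$, we have $\mathbb E(f(X_j)-f(X_{j'}))^2\ge1-6\eta>24\eta$. By the triangle inequality, no two good $a$-links share a first endpoint or share a second endpoint. The good $a$-links, say $n_a$ in number, thus form a partial injection. Extend it to a permutation of $[n]$ for each $a$. This defines an action.

Because $c$ is injective, (7) implies that on a good link
$$s_i(aw)=s_{i\cdot a}(w)\quad\text{for all }w\in\Omega_a$$
with probability at least $1-C\eta$.

Suppose $i$ is good and the paths spelled from $i$ by the words of $K$ use only good links, in either direction. Induction along each word shows that $s_i(w)=s_{i\cdot w}(\varnothing)$ for all $w\in K$, with probability at least $1-C\eta$. For $j\ne i$,
$$\mathbb P(s_j(\varnothing)=s_i(\varnothing))=\sum_y\big[r_{ih_y,jh_y}+\mathbb P(s_i(\varnothing)=y)\,\mathbb P(s_j(\varnothing)=y)\big]\le\tfrac1N+C\eta.$$
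Consequently
$$\mathbb Eu(X_i)\le t(\{w\in K:i\cdot w=i\})+|K|/N+C\eta.$$

There are at most $n_b+\ell\sum_a(n-n_a)$ other letters, and each has $u\le1$. The good links contribute at most $\ell\sum_an_a$. Adding all the terms,
$$\begin{aligned}n\mathcal E(\mu)\le{}&n(E_0+\mathrm{val}+\delta/2+C\eta)+n_b+C\sqrt{(n_b+Z)(n+Z)}\\&+CL_0\sqrt{nY}-L_0Z-LY.\end{aligned}$$
Applying $\sqrt{xy}\le\eta x+y/\eta$ to both square roots gives
$$n\mathcal E(\mu)\le n(E_0+\mathrm{val}+\delta/2+C\eta)+(C\eta^{-7}-L_0)Z+(C\eta^{-7}+CL_0^2/\eta-L)Y.$$
Choose $\eta$ with $C\eta\le\delta/2$. Then choose $L_0$, and finally $L$, so that the last two coefficients are negative. ∎

### C. From an Energy to Side Information

For fixed channels and distortion measures, let
$$\Gamma^*=\sup_{n,\mu}\big[\mathsf D_w(X^n|W^n)-\mathsf D_b(X^n|B^n)\big],$$
where $X^n$ has an arbitrary law $\mu$ and the channels are memoryless.

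**Lemma 3.** *From an energy, $\Delta$ and $\delta$, one can compute rational channels $P_{B|X},P_{W|X}$ with $W$ less noisy than $B$, rational $d_b,d_w$, and a rational $\varepsilon>0$ such that*
$$\mathcal E^*_\Delta-\delta\le\Gamma^*/\varepsilon\le\mathcal E^*+\delta.$$

*Proof.* We choose $\eta$ small, then $\Lambda$ large, and then $\varepsilon$ small.

**Step 1: Polynomials and signed weights.** Fix an odd $J\ge|\mathcal F|$ and distinct integers $j_g\in\{5,\dots,J+4\}$ for $g\in\mathcal F$. There are rational polynomials $\tilde\kappa_{fg}$, with all exponents in $\{j_g,j_g+J,\dots\}$, such that
$$|\tilde\kappa_{fg}(r)-\kappa_{fg}(r)|\le\eta r^4\quad\text{on }[-1,1].$$
To see this, approximate $\kappa_{fg}(r)/r^4$ by a continuous function that vanishes near $0$. Divide by $r^{j_g-4}$, and apply the Weierstrass theorem in the variable $r^J$. The inequality is decidable, so the polynomials can be found by search. Let $\bar p\ge5$ bound their degrees.

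By solving a Vandermonde system, find rational signed weights $\sigma_g^\circ$ on finitely many rational points of $[-\frac12,\frac12]$ with these moments:

- orders $0,1,2,3$ vanish;
- order $4$ equals $-1$;
- order $p\in\{5,\dots,\bar p\}$ equals $1\{p\equiv j_g\bmod J\}$.

Rescale by $\sigma_g(\lambda\rho)=\lambda^{-4}\sigma_g^\circ(\rho)$. Here the rational $\lambda\in(0,1]$ is so small that
$$\sum_\rho\frac{\sigma_g(\rho)\rho^4}{1+\rho m}\le-\frac12\quad\text{for }|m|\le1.$$
Obtain $\varphi_f$ from $\sum_g\tilde\kappa_{fg}$ by multiplying the coefficient of $r^p$ by $\lambda^{4-p}$. Then
$$\sum_\rho\sigma_g(\rho)\varphi_f(\rho r)=\tilde\kappa_{fg}(r).\tag{8}$$

Put $A_{g,p}(m)=\sum_\rho\sigma_g(\rho)\rho^p(1+\rho m)^{1-p}$. The vanishing moments give $A_{g,0}=A_{g,1}=0$ and $|A_{g,3}(m)|\le C|m|$. They also give
$$-Cm^2\le A_{g,2}(m)=m^2\sum_\rho\frac{\sigma_g(\rho)\rho^4}{1+\rho m}\le-\frac{m^2}2.\tag{9}$$

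**Step 2: Channels.** Let $\Theta\subset[-\frac12,\frac12]$ be a finite symmetric set supporting every $\sigma_g$, and let $\omega>\max|\sigma_g(\rho)|$. For $\theta\in[0,1]$, channel $\theta$ maps $x$ to $(g,\rho)\in\mathcal F\times\Theta$ with probability
$$\varepsilon\,(\omega+\theta\sigma_g(\rho))\,(1+\rho g(x)).$$
These probabilities sum to $\pi_0=\varepsilon\omega|\Theta||\mathcal F|$ for every $x$ and $\theta$. We require $\pi_0\le\frac12$. With the remaining probability the output is *blank*.

Let $W$ be the output of channel $0$ and $B$ that of channel $1$. At the input law $q$, the second derivative of $I(X;W)-I(X;B)$ in a direction $v$ is a positive multiple of $\sum_g(vg)^2A_{g,2}(qg)$. By (9) and (F1), $W$ is less noisy than $B$.

**Step 3: Risks.** Let $\eta_1=8\eta|\mathcal F||\mathcal X|^3$, and define
$$\psi_f(m)=\Lambda m^2+\varphi_f(m),\qquad\psi_x(m)=\Lambda m^2+\eta_1m^4,$$
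$$\Psi(q)=\sum_{f\in\mathcal F}\psi_f(qf)+\sum_{x\in\mathcal X}\psi_x(q(x)).$$
For large $\Lambda$, the function $\Psi$ is convex. At the posterior $q$, let the risks of the receiver and the eavesdropper be, respectively,
$$-\Psi(q)-\varepsilon\,qu\qquad\text{and}\qquad-\Psi(q)-2\varepsilon L\sum_f(qf)^2.$$

Both are concave polynomials. Each is therefore within $\varepsilon\delta/4$ of a minimum of finitely many rational tangent planes. After a common constant is added, these planes are the columns of nonnegative distortion matrices $d_b$ and $d_w$. It suffices to prove the lemma for the polynomial risks, with $\delta/2$ in place of $\delta$.

Fix $\mu$. Let $q_i^\theta$ be the posterior of $X_i$ given all outputs of channel $\theta$, and put $G(\theta)=\sum_i\mathbb E\Psi(q_i^\theta)$. Then $n$ times the difference of the risks equals
$$G(1)-G(0)+\varepsilon\sum_i\mathbb Eu(X_i)-2\varepsilon L\sum_{i,f}\mathbb E(q_i^0f)^2.\tag{10}$$

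**Step 4: Interpolation.** As a function of the outputs, the posterior does not depend on $\theta$. Let $\nu$ be the posterior law of $X^n$. Write $\nu_{-j}$ and $\nu_{-ij}$ for the posteriors with the indicated outputs withheld.

Suppose that, under some law, $f(X_i)$ and $g(X_j)$ have means $m,m'$ and covariance $r$. Observing $(g,\rho)$ at $j$ changes the first mean to $m+\rho r/(1+\rho m')$. For a polynomial $\psi$, define
$$\begin{aligned}K_{\psi,g}(m,m',r)&=\sum_\rho\sigma_g(\rho)(1+\rho m')\,\psi\Big(m+\frac{\rho r}{1+\rho m'}\Big)\\&=\sum_{p\ge2}\frac{\psi^{(p)}(m)}{p!}\,r^pA_{g,p}(m').\end{aligned}\tag{11}$$
Let $T_{ijg}$ be the sum of (11) over all terms $\psi_f$ and $\psi_x$ of $\Psi$. For $\psi_x$, the indicator of $x$ takes the place of $f$. Differentiating the output law one letter at a time gives
$$G'(\theta)=\varepsilon\sum_{i,j,g}\mathbb E\,T_{ijg}(\nu_{-j}).\tag{12}$$
The same calculation with $\psi(m)=m^2$, together with (9), gives
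$$\mathbb E(q_i^\theta f)^2\le\mathbb E(q_i^0f)^2.\tag{13}$$

**Step 5: Pointwise estimates.** In this step and the next, $C$ does not depend on $\Lambda$ or $\varepsilon$.

Consider (11) for $\psi_f$. The term $p=2$ is at most $(C-\Lambda/2)m'^2r^2$. The term $p=3$ is $O(|m'||r|^3)$. By (8), the remaining terms sum to $\tilde\kappa_{fg}(r)+O((|m|+|m'|)r^4)$. The arithmetic–geometric mean inequality now gives
$$K_{\psi_f,g}\le\kappa_{fg}(r)+2\eta r^4+\big[C(m^2+m'^2)-\tfrac\Lambda2m'^2\big]r^2.$$
For large $\Lambda$, the same expansion gives $K_{\psi_f,g}\le Cr^4$. Since $A_{g,4}(0)=-1$, it also gives $K_{\psi_x,g}\le-\eta_1r^4/2$.

Put $\zeta=\sum_x\operatorname{Cov}(1\{X_i=x\},g(X_j))^4$. Every function $f$ with $|f|\le1$ satisfies
$$\operatorname{Cov}(f(X_i),g(X_j))^4\le|\mathcal X|^3\zeta.\tag{14}$$
By the choice of $\eta_1$, we obtain under any law
$$T_{ijg}\le\sum_f\Big\{\kappa_{fg}(r)+\big[C(m^2+m'^2)-\tfrac\Lambda2m'^2\big]r^2\Big\}-\frac{\eta_1}4\zeta,\tag{15}$$
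$$T_{ijg}\le C\zeta.\tag{16}$$
In (15), $m=m_{if}$, $m'=m_{jg}$ and $r=r_{if,jg}$.

**Step 6: Upper bound.** Let $i\ne j$, and condition on all outputs other than those at $i$ and $j$. With probability $1-\pi_0$, output $i$ is blank. Then $\nu_{-j}=\nu_{-ij}$, and we use (15).

Otherwise $\nu_{-j}$ has a density $\gamma(X_i)\le3$ with respect to $\nu_{-ij}$. The covariance under $\nu_{-j}$ of $1\{X_i=x\}$ and $g(X_j)$ equals the covariance under $\nu_{-ij}$ of
$$\gamma(X_i)\big(1\{X_i=x\}-\nu_{-j}(X_i=x)\big)\quad\text{and}\quad g(X_j).$$
By (14) and (16), this case contributes at most $C\pi_0\,\zeta(\nu_{-ij})$. For small $\varepsilon$, the last term of (15) absorbs it.

Now add the terms $(i,f;j,g)$ and $(j,g;i,f)$. They involve the same law $\nu_{-ij}$ and the same covariance. Their square brackets sum to $(2C-\Lambda/2)(m^2+m'^2)$, which is nonpositive for $\Lambda\ge4C$. For $i=j$, apply (15) directly under $\nu_{-i}$ and symmetrize in the same way. Hence
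$$\frac{G'(\theta)}\varepsilon\le(1-\pi_0)\sum_{i\ne j}\sum_{f,g}\mathbb E\,\kappa_{fg}\big(r_{if,jg}(\nu_{-ij})\big)+\sum_i\sum_{f,g}\mathbb E\,\kappa_{fg}\big(r_{if,ig}(\nu_{-i})\big).$$

Let $I$ be the set of blank positions. Each position is blank independently of $X^n$ and of the other outputs. The right side therefore equals
$$\frac1{1-\pi_0}\,\mathbb E\sum_{i,j\in I}\sum_{f,g}\kappa_{fg}\big(r_{if,jg}(\nu)\big).$$
Likewise $\sum_i\mathbb Eu(X_i)=(1-\pi_0)^{-1}\,\mathbb E\sum_{i\in I}q_i^\theta u$.

Let $\nu_I$ be the marginal of $\nu$ on $I$. Using (13) and $(1-\pi_0)^{-1}\le2$, we bound (10) by
$$\frac\varepsilon{1-\pi_0}\int_0^1\mathbb E\big[\,|I|\,\mathcal E(\nu_I)\big]\,d\theta\le\varepsilon n\,\mathcal E^*.$$

**Step 7: Lower bound.** Let $\mu$ be $\Delta$-local and fix $i$. Outside an event of probability $O(\varepsilon^2)$, at most one letter within distance two of $i$ is not blank. In that case, independence shows that the posterior of $X_i$ depends on that letter's output alone. It follows that
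$$G(1)-G(0)=\varepsilon\sum_{i,j,g}T_{ijg}(\mu)+O(n\varepsilon^2),\qquad\sum_{i,f}\mathbb E(q_i^0f)^2=O(n\varepsilon).$$
The implied constants are computable and uniform in $n$ and $\mu$.

All probe means vanish, so (8) and (11) give
$$T_{ijg}(\mu)=\sum_f\tilde\kappa_{fg}(r_{if,jg})-\eta_1\zeta.$$
For each $i$, at most $\Delta$ indices $j$ contribute. Thus (10) is at least $\varepsilon n(\mathcal E(\mu)-C_0\eta-C\varepsilon)$, where $C_0$ depends only on $\Delta$, $|\mathcal X|$ and $|\mathcal F|$. Choosing $C_0\eta\le\delta/4$ at the outset and $C\varepsilon\le\delta/4$ at the end completes the proof. ∎

### D. Completion of the Proof

Given a subgroup test and $\delta$, Lemmas 2 and 3 produce channels and distortion measures with
$$|\Gamma^*/\varepsilon-E_0-\mathrm{val}|\le2\delta.$$
Take $B$ and $W$ conditionally independent given $X$, and write $\Gamma(P)$ for the value of $\Gamma$ when $P_X=P$. Conditioning on the message shows that $\Gamma(P)\le\Gamma^*$.

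Conversely, let $\mu$ on $\mathcal X^k$ have average marginal $\bar P$, and suppose $P=(1-\gamma)\bar P+\gamma P'$ for a pmf $P'$. Let $U=V$ be a coin that selects $\mu$ with probability $1-\gamma$ and $(P')^k$ otherwise. By Theorem 1, $\Gamma(P)$ is at least the risk difference of $\mu$ minus $2\gamma d_{\max}$.

For a given $\gamma>0$, a sufficiently fine finite grid of positive rational pmfs contains such a $P$ for every $\bar P$. The maximum of $\Gamma(P)$ over this grid is within $2\gamma d_{\max}$ of $\Gamma^*$. An algorithm for $\Gamma$ would therefore approximate $\mathrm{val}$ to any accuracy, contrary to Proposition 1.

Finally, when $W$ is less noisy than $B$, (F2) forces $U=V$ in (4). The maximum of $D_w-D_b$ over $\mathcal C_k$ is then attained with $|\mathcal V|\le|\mathcal X|+1$, so it is computable. This proves the last assertion of Theorem 3. ∎

## VI. Examples

### A. Payload and Carrier Letters

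Let $X=(T,S)$, where $T$ is a fair bit and $S$ is independent and uniform on $[q]$. Both side informations contain $T$.

- If $T=0$, the letter is a *payload*. The side informations contain nothing more, and both parties incur the distortion $d_0(S,\cdot)$.
- If $T=1$, the letter is a *carrier* and incurs no distortion. The receiver sees $S$ through a noisy channel. The eavesdropper sees $S$ with probability $\theta$ and an erasure otherwise.

We choose $\theta$ as in (F3). Then $W$ is less noisy than $B$, so only $U=V$ is possible in (4). Our scheme takes $k=2$, constant $U=V$, and
$$X_1=(0,S),\qquad X_2=(1,S).$$
This satisfies (1), and (2) reads $R\ge\frac12\log q$.

*Proof of Theorem 2(a).* Let the noisy channel output a uniform symbol different from $S$. Take $\theta=1/(q-1)$ and $d_0(s,z)=1\{z=s\}$. In $\mathcal S_1$, both parties have the same observation on a payload letter, so $D_w\le D_b$. Under our scheme, the receiver copies the carrier's output and has $D_b=0$. The eavesdropper has $D_w=(1-\theta)/(2q)$, while $\mathsf D_w(X|W)=1/(2q)$. ∎

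*Proof of Theorem 2(b).* Let $q=2$, with Hamming distortion, crossover probability $1/4$, and $\theta=1/4$. Our scheme gives $D_b=1/8$ and $D_w=3/16$.

Consider a point of $\mathcal S_k$. Condition on $V$ and $T^k$, and take a payload position $i$. Let $m_B$ and $m_W$ be the two posterior means of $F=(-1)^{S_i}$. We claim that $\mathbb Em_B^2\le\mathbb Em_W^2$.

To prove this, swap the carriers' observations one at a time. Given the other observations, let the carrier's sign $C$ have mean $m$, and put $v=\operatorname{Var}\mathbb E[F|C]$. The erasure channel raises the second moment of the posterior mean by $v/4$. The symmetric channel raises it by $v(1-m^2)/(4-m^2)\le v/4$. This proves the claim.

The two conditional risks differ by
$$\tfrac12\big(\mathbb E|m_B|-\mathbb E|m_W|\big)\le\tfrac12\big(\mathbb Em_B^2+\tfrac14-\mathbb Em_W^2\big)\le\tfrac18.$$
The difference is zero when the block contains no carrier. Position $i$ is a payload in a block containing a carrier with probability $\frac12(1-2^{1-k})$. This gives the bound on $\mathcal S_k$. Every code lies in some $\mathcal S_n$, so $\Gamma=1/16$. ∎

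### B. A Lossless Example

*Proof of Theorem 2(c).* Let $X=(S,S')$ be uniform on $\mathbb F_2^{12}\times\mathbb F_2^{388}$. Let $B$ reveal $X$ with probability $\kappa=(1-2^{-14})/400$ and be an erasure otherwise. Let $W=(T,\langle T,S\rangle)$, where $T$ is an independent uniform nonzero vector. Then
$$I(X;B)-I(X;W)=-2^{-14}.$$
The eavesdropper may guess $S$ under Hamming distortion, or abstain at cost $1-2^{-10}$. Perfect secrecy holds exactly when her posterior for $S$ never exceeds $2^{-10}$.

Suppose a single-letter $U$ gives perfect secrecy. Then $P_{S|U}\le4P_S$, which implies $\chi^2(P_{S|U}\|P_S)\le8D(P_{S|U}\|P_S)$ in nats. By Parseval's identity, again in nats,
$$I(U;W)\le\mathbb E\chi^2(P_{W|U}\|P_W)=\frac{\mathbb E\chi^2(P_{S|U}\|P_S)}{4095}\le\frac8{4095}I(U;S)\le\kappa I(U;X)=I(U;B).$$
Hence $I(X;B|U)-I(X;W|U)\le-2^{-14}$. By the support lemma and compactness, the single-letter bound stays bounded away from perfect secrecy.

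On two independent letters, take $U=S_1+S_2$. The eavesdropper learns at most two linear functionals of each $S_i$, so secrecy is perfect. Moreover,
$$I(X^2;B^2|U)-I(X^2;W^2|U)=-2^{-13}+\frac1{4095}-12\kappa^2>0.$$
Proposition 2, applied to pairs, achieves $(H(X|B),\mathsf D_w(X|W))$. The converse is immediate. ∎

Thus the single-letter optimality in Corollary 2 does not extend to every $d_w$.

### C. Erasure and Symmetric Side Information

Consider the example of [1]. The source is Bernoulli$(p)$, $B$ is erased with probability $\alpha\in(0,1)$, and $W$ has crossover probability $\beta\in(0,\frac12)$. Compression is lossless and $d_w$ is Hamming distortion. Put
$$J(y)=h\big(y(1-\beta)+(1-y)\beta\big)-h(\beta).$$
Let $y^*$ be the largest $y\in[0,\frac12]$ with $J(y)\le(1-\alpha)h(y)$.

**Corollary 3.** *Let $\beta\le p\le\frac12$ and $R\ge\alpha h(p)$. Perfect secrecy is possible if and only if $J(\beta)\le(1-\alpha)h(\beta)$. Otherwise the largest $D_w$ lies between $y^*$ and $\beta J(y^*)/J(\beta)<\beta$.*

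*Proof.* By Mrs. Gerber's lemma [18], $J(y)$ is a convex function of $h(y)$. Its slope at zero is zero, so $J(y)<(1-\alpha)h(y)$ on $(0,y^*)$. For $0<y<\min(y^*,\beta)$, Proposition 2 with posteriors $y$ and $1-y$ achieves $D_w=y$. This proves both achievability claims.

Now let $y^*<\beta$. By (5) and Mrs. Gerber's lemma, $H(X|\tilde U)\le h(y^*)$. Using (5) again, $I(X;W|U)\le J(y^*)$. When the posterior given $U$ is $y$ or $1-y$ with $y\le\frac12$, the eavesdropper's risk is $\min(y,\beta)$. Since $J$ is concave and increasing, this is at most $\beta J(y)/J(\beta)$. Averaging over $U$ gives the upper bound. ∎

For the values $\alpha=0.4$ and $\beta=0.04$ plotted in [1], and $0.04\le p\le\frac12$, the optimum lies between $0.034$ and $0.035$. The outer bound of [1] is $0.04$.

## VII. Conclusion

Regrouping source letters into dependent tuples strictly enlarges the two-layer region for distortion-based secrecy. The resulting bounds exhaust the true region, but no algorithm evaluates that region for all finite sources. Single-letter answers remain available in the special cases of Corollaries 1 and 2. We have not determined whether the lossless region is computable in general. The small gap in Corollary 3 also remains open.
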